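# Online Linear Programming with Batching on a Grid: Polynomial Regret and a Diophantine Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Linear Programming (OLP) with $n$ orders, $m$ resources and $K$ batches when rewards and order sizes lie on a grid with $\Theta(n^\alpha)$ points. Xu, Glynn and Ye proved that a discretized multisecretary problem keeps the $\Theta(\log K)$ regret of the continuous model once $\alpha\ge1/2$, and they proposed extending the analysis to general OLP. We show that this threshold does not extend. On a uniform grid with $m\ge2$ and $1/2\le\alpha<(m+1)/2$, the worst regret over any ball of interior budgets is $\Theta(n^{1/2-\alpha/(m+1)})$, even with two batches and a known distribution. For a fixed budget and a smooth size density, the logarithmic bounds hold when $\alpha>\frac{m+1}{2}(1-1/\mu)$, where $\mu$ is the exponent of rational approximation of the dual price. This threshold is sharp whenever $\mu>2$. It is also sharp for almost every budget, where it equals $1/2$. At a rational price, a parity condition decides whether the two-batch regret is bounded or polynomial.

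## 1 Introduction

Online resource allocation is usually analyzed either with a few order types or with a continuum of them. Prices and quantities are recorded in discrete units, so actual instances lie in between: the number of types is finite but large. It is therefore important to know when the continuous theory describes a finely discretized instance.

Xu, Glynn and Ye (2024) raised this issue for OLP with batching. Their decision maker receives $n$ orders in $K$ equal batches and may see a whole batch before answering it. For nondegenerate continuous distributions they obtain $O(\log K)$ regret, uniformly in $n$, with a matching lower bound for one resource. They then take the multisecretary problem, in which all orders have the same size, and put the rewards on $\Theta(n^\alpha)$ equally spaced points. Both bounds survive for $\alpha\ge1/2$. They offer this as evidence that continuous support is a sound surrogate for large finite support, and they leave general OLP open.

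We keep their reward distribution and let the orders have random sizes, discretized on the same grid. We ask two questions: (1) How large can the regret become when a nondegenerate continuous instance is put on a grid? (2) For a given instance, how fast must the support grow for the logarithmic bounds to survive?

### 1.1 Main Contributions

Our first result is a polynomial lower bound. Let all grid points of a box be equally likely, and let $m\ge2$ and $1/2\le\alpha<(m+1)/2$. Every ball of interior budgets contains one at which all policies have regret $\Omega(n^{1/2-\alpha/(m+1)})$, for every $K\ge2$. The re-solving algorithm of Xu, Glynn and Ye, with random tie-breaking, matches this bound. With four resources and $\sqrt n$ types, for example, the worst regret is $\Theta(n^{2/5})$. A logarithmic guarantee for all budgets then requires order $n^{5/2}$ types.

Our second result concerns a fixed budget and a smooth size density. The logarithmic bounds hold when $\alpha$ exceeds
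$$\alpha^*=\frac{m+1}{2}\Big(1-\frac1\mu\Big),$$
where $\mu$ measures how well the dual price of the continuous instance is approximated by rational vectors. They fail just below $\alpha^*$ whenever $\mu>2$. For almost every budget, $\alpha^*=1/2$ in every dimension, and this value is also sharp. Thus the exponent found for the multisecretary problem is the typical one, but it is not universal. With a single resource, every threshold in $[1/2,1]$ occurs.

The cause is arithmetic. At a rational price with denominator $k$, the net values of the orders lie on a lattice whose spacing is the mesh divided by $k$. That spacing can be much larger than the reciprocal of the number of types. If the lattice contains zero, many orders are tied and can absorb demand fluctuations at no cost. If it avoids zero, discretization has opened a gap at the acceptance threshold.

### 1.2 Related works

Logarithmic regret for continuous distributions goes back to Lueker (1998) and was developed for OLP by Li and Ye (2022) and Bray (2024). For a fixed finite support the regret is bounded (Arlotto and Gurvich, 2019; Vera and Banerjee, 2021), and delay reduces it further (Xie, Ma and Xin, 2026). The constants in these bounds depend on the support.

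The closest lower bounds are those of Besbes, Kanoria and Kumar (2022) and Zhang (2026a). They obtain polynomial regret when little mass lies next to a gap or an endpoint of the support. Zhang (2026b) proves an $\Omega(\log^2n)$ bound for a gap between two uniform components. In those works the degeneracy is part of a fixed continuous distribution. Here the continuous instance is nondegenerate, and discretization alone creates the hard geometry. Besbes, Kanoria and Kumar also allow discretization in their multisecretary upper bound, which is an antecedent of our Proposition 1. Coffman et al. (1991) found discrepancies between discrete and continuous uniform models in bin packing. We know of no earlier link between OLP regret and Diophantine approximation.

Several of our tools are borrowed. Comparing two possible futures is the idea of Kleinberg's example in Arlotto and Gurvich (2019). Our stopping-time analysis follows Li and Ye (2022) and Xu, Glynn and Ye (2024), and reward perturbation is used by Agrawal, Wang and Ye (2014). Our martingale prices are a form of information relaxation (Brown, Smith and Sun, 2010). Correcting all errors in the last batch appears in Banerjee and Freund (2025).

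Section 2 gives the model, Section 3 the results and Section 4 the proofs. Section 5 discusses examples and Section 6 concludes. Three lemmas are proved in the appendix.

## 2 Preliminaries

Order $j$ has reward $r_j$ and size $a_j\in\mathbb R^m$, and the orders are i.i.d. The total resource is $nd$, and we call $d$ the budget. The offline value is
$$R_n^*=\max\Big\{\sum_jr_jx_j:\ \sum_ja_jx_j\le nd,\ x\in[0,1]^n\Big\}.$$
Throughout, $K\ge2$ divides $n$ and $B=n/K$. A policy knows the distribution and may randomize. It chooses $x_j\in\{0,1\}$ by the end of the batch containing $j$ and must respect the resource constraints. Let $\operatorname{Reg}(n,K,d)$ be the infimum of $\mathbb E[R_n^*-\sum_jr_jx_j]$ over policies.

Write $\Delta_j(p)=r_j-a_j^Tp$ and $D(p)=nd^Tp+\sum_j\Delta_j(p)^+$. By duality, $R_n^*=\min_{p\ge0}D(p)$, and we call a minimizer an offline price. If a feasible $x$ leaves resource $b$ unused, then
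$$D(p)-\sum_jr_jx_j=\sum_j\big(\Delta_j(p)^+-\Delta_j(p)x_j\big)+p^Tb.\tag{1}$$
Every term on the right is nonnegative when $p\ge0$.

**The continuous instance.** Let $r$ be uniform on $(0,1)$. Let $a$ be independent of $r$, with a density $w$ that vanishes outside $[1,2]^m$. We consider the *uniform* density on this cube and arbitrary *smooth* densities $w\in C^\infty(\mathbb R^m)$. Let $e$ be the all-ones vector, and put
$$\bar a=\int aw(a)\,da,\qquad M=\int aa^Tw(a)\,da,\qquad\mathcal P=\{p>0:2e^Tp<1\}.$$
For $p\in\mathcal P$ we have $F(p):=\mathbb E\Delta(p)^+=\frac12\int(1-a^Tp)^2w(a)\,da$. Accepting when $\Delta(p)>0$ consumes $d(p)=\bar a-Mp$ on average.

We take budgets in the open set $\mathcal D=d(\mathcal P)$. The dual price of $d\in\mathcal D$ is $p^*=M^{-1}(\bar a-d)$. This price is positive and the Hessian $M$ is positive definite, so the instance satisfies Assumptions 1 and 2 of Xu, Glynn and Ye.

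**The grid instance.** Fix $\alpha>0$ and set
$$q=\lfloor n^{\alpha/(m+1)}\rfloor,\qquad\Gamma_q=(\mathbb Z+\tfrac12)/q,\qquad\gamma=\frac12-\frac\alpha{m+1}.$$
The reward is uniform on $\Gamma_q\cap(0,1)$. Independently, the size equals $z\in\Gamma_q^m$ with probability proportional to $w(z)$. There are $S=\Theta(q^{m+1})=\Theta(n^\alpha)$ types, and $\sqrt n/q=\Theta(n^\gamma)$. From now on, probabilities and regret refer to this instance.

We say that the **logarithmic law** holds at $(\alpha,d)$ if there are $c,C>0$ such that
$$c\log K-C\le\operatorname{Reg}(n,K,d)\le C\log K$$
for all large $n$ and all $K$.

Positive constants $c,C$ may change from line to line and never depend on $n$ or $K$. We write $|x|$ for the Euclidean norm, $\|x\|$ for the sup-norm distance to the nearest integer point, and $e_i$ for the unit vectors.

We use two standard facts. First, for i.i.d. Euclidean vectors $X_j$ and a bounded function $\psi$,
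$$\mathbb E\sup_H\Big|\frac1N\sum_{j\le N}\psi(X_j)\mathbf 1_H(X_j)-\mathbb E[\psi(X_1)\mathbf 1_H(X_1)]\Big|^2\le\frac{C\,\mathbb E|\psi(X_1)|^2}{N}.\tag{2}$$
Here $H$ ranges over halfspaces and $C$ depends only on the dimensions (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Second, let $w$ and $\psi$ be smooth, let $N>m$, and let $|\psi|_N$ be the $C^N$ norm on $[1,2]^m$. Then
$$\Big|\mathbb E\psi(a)-\int\psi w\Big|\le C_N|\psi|_Nq^{-N},\qquad\big|\mathbb E[\psi(a)\exp(2\pi iqx^Ta)]\big|\le C_N|\psi|_N(q\|x\|)^{-N}.\tag{3}$$
Indeed, Poisson summation writes $q^{-m}\sum_{z\in\Gamma_q^m}(\psi w)(z)\exp(2\pi iqx^Tz)$ as $\sum_{l\in\mathbb Z^m}\pm\widehat{\psi w}(q(l-x))$, and $|\widehat{\psi w}(y)|\le C_N|\psi|_N|y|^{-N}$.

## 3 Online Linear Programming with Batching on a Grid

### 3.1 Regret Lower Bound

We begin with the case in which all types are equally likely.

**Theorem 1.** *Let $w$ be uniform, $m\ge2$ and $1/2\le\alpha<(m+1)/2$.*

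*(a) For every ball $\mathcal D_0\subset\mathcal D$ there is $c>0$ such that, for all large $n$, some $d_n\in\mathcal D_0$ satisfies*
$$\operatorname{Reg}(n,K,d_n)\ge cn^\gamma\quad\text{for every }K\ge2.$$

*(b) For every fixed $d$ in a dense $G_\delta$ subset of $\mathcal D$,*
$$\limsup_{n\to\infty,\ n\text{ even}}\frac{\log\operatorname{Reg}(n,2,d)}{\log n}=\gamma.$$

In this range, no function of $K$ alone bounds the regret. Part (b) shows that the failure does not require a budget that changes with $n$.

### 3.2 Algorithm and Matching Upper Bound

The following is the policy $\pi_1$ of Xu, Glynn and Ye with perturbed rewards. It needs $B$ independent historical orders and no other knowledge of the distribution.

**Algorithm 1.**

1. Add independent noise, uniform on $(0,1/n)$, to each observed reward.
2. Before batch $i<K$, let $b$ be the remaining resource. Using the $iB$ orders seen so far, including the historical ones, compute
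$$p_i\in\arg\min_{p\ge0}\ \frac{b^Tp}{(K-i+1)B}+\frac1{iB}\sum_j\Delta_j(p)^+.$$
Accept an order of this batch if $\Delta_j(p_i)>0$ and it fits.
3. For the last batch, find a basic optimal solution of its offline LP and round down.

**Proposition 1.** *Let $w$ be uniform or smooth, $m\ge1$ and $\alpha>0$. For large $n$, Algorithm 1 has regret at most $C(\log K+n^\gamma)$, uniformly on compact subsets of $\mathcal D$. If $\alpha\ge(m+1)/2$, the logarithmic law holds at every $d\in\mathcal D$.*

Theorem 1(a) is therefore tight up to a constant factor.

### 3.3 Rational Prices

For smooth densities we can identify the hard budgets explicitly. Write a rational vector as $\ell/k$, where $\ell\in\mathbb Z^m$, $k\ge1$ and $\gcd(k,\ell_1,\dots,\ell_m)=1$. Call it **odd** or **even** according to the parity of $k+e^T\ell$.

**Theorem 2.** *Let $w$ be smooth, $m\ge1$ and $0<\alpha<(m+1)/2$. Suppose that $p^*$ is rational.*

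*(a) If $p^*$ is odd, then $\operatorname{Reg}(n,K,d)=n^{\gamma+o(1)}$, uniformly in $K\ge2$.*

*(b) If $p^*$ is even, then $\operatorname{Reg}(n,K,d)\le m+1$ for large $n$ and all $K\le cn^\gamma/\sqrt{\log n}$.*

The logarithmic law can thus fail in either direction.

### 3.4 The Threshold for a Fixed Budget

Let $\mu$ be the supremum of all $\nu$ such that $|p^*-\ell/k|\le k^{-\nu}$ for infinitely many pairs $(k,\ell)\in\mathbb N\times\mathbb Z^m$, not necessarily reduced. For an irrational scalar this is its irrationality exponent, and for a rational vector it is $\infty$. By Dirichlet's theorem $\mu\ge1+1/m$, and the Borel–Cantelli lemma gives equality almost everywhere. Recall that $\alpha^*=\frac{m+1}2(1-1/\mu)$.

**Theorem 3.** *Let $w$ be smooth, $m\ge1$ and $d\in\mathcal D$.*

*(a) If $\alpha>\alpha^*$, the logarithmic law holds, and Algorithm 1 attains its upper bound.*

*(b) If $\frac{m+1}{2\mu}<\alpha<\alpha^*$, the logarithmic law fails.*

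*(c) For each $\alpha<1/2$, the logarithmic law fails at almost every $d$.*

The interval in (b) is nonempty exactly when $\mu>2$. For one resource and $\alpha\ge1/2$, the theorem classifies every budget apart from the endpoint: the law holds above $1-1/\mu$ and fails below it.

## 4 Proofs

### 4.1 Local Analysis of the Dual Price

Let $p^0=\ell/k$ be reduced. It may depend on $n$, but it will always converge to a point of $\mathcal P$. Put
$$\eta=\frac1{kq},\qquad Y=\frac{\Delta(p^0)}\eta=k(qr)-\ell^T(qa),\qquad U=qa^Tp^0\bmod1.$$
Since $qr$ and the entries of $qa$ lie in $\mathbb Z+\frac12$, we have $Y\in\mathbb Z$ for even $p^0$ and $Y\in\mathbb Z+\frac12$ for odd $p^0$.

The variable $U$ lies in $\mathcal U=(\mathbb Z+e^T\ell/2)/k\bmod1$, a set of $k$ points symmetric about zero. Take $t=0$ in the even case and $t=\pm\frac12$ in the odd case. Then $\frac12-t/k\in\mathcal U$, and for large $n$,
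$$\mathbb P(Y=t\mid a)=q^{-1}\mathbf 1\{U=\tfrac12-t/k\bmod 1\}.\tag{4}$$

Suppose that $p^0$ is odd, and set $v_j=\operatorname{sgn}(Y_j)a_j$. Then
$$\Delta_j(p^0+\eta u)=\eta\operatorname{sgn}(Y_j)\big(|Y_j|-v_j^Tu\big).\tag{5}$$
With $W=n^{-1/2}\big(\sum_ja_j\mathbf 1\{Y_j>0\}-nd\big)$, the rescaled dual objective is the convex function
$$\Psi(u):=\frac{D(p^0+\eta u)-D(p^0)}{\eta\sqrt n}=-W^Tu+\frac1{\sqrt n}\sum_j\big(v_j^Tu-|Y_j|\big)^+.\tag{6}$$
If its minimizers lie in a fixed bounded set and $n$ is large, they correspond to positive prices. They then give exactly the offline prices.

Let $n_1=\lfloor K/2\rfloor B\in[n/3,n/2]$. Form a second sequence of orders by keeping the first $n_1$ and resampling the rest. We mark its quantities with primes.

**Lemma 1.** *If $\hat p,\hat p'$ are offline prices of the two sequences, then*
$$\operatorname{Reg}(n,K,d)\ge\frac12\,\mathbb E\sum_{j\le n_1}\min\{|\Delta_j(\hat p)|,|\Delta_j(\hat p')|\}\,\mathbf 1\{\Delta_j(\hat p)\Delta_j(\hat p')<0\}.$$

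*Proof.* Run a policy on both sequences with the same random seed. Its first $n_1$ decisions agree. If the two net values of order $j\le n_1$ have opposite signs, this order contributes the absolute value of one of them to the corresponding copy of (1). Average the two copies. ∎

Finally, let $\xi=W-\mathbb EW$. For any fixed nonempty open sets $O,O'\subset\mathbb R^m$ and large $n$,
$$\mathbb P(\xi\in O,\ \xi'\in O')\ge c.\tag{7}$$
To see this, note that the covariance of $a\mathbf 1\{Y>0\}$ converges to its continuous counterpart. The limit is positive definite, because every nonzero linear form of the limiting vector takes both zero and nonzero values with positive probability. Along any subsequence on which $n_1/n$ converges, $(\xi,\xi')$ therefore has a nondegenerate Gaussian limit. This gives (7), uniformly in $K$.

### 4.2 Proof of Theorem 1

We choose a budget at which the marginal orders have sizes near the corner $2e$. These sizes are almost parallel, so a small fluctuation in demand changes which of them the offline solution prefers.

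*Step 1: the budget.* Odd rational vectors are dense: take $k$ to be a large prime and adjust $\ell_1$ by one if needed. Fix an odd $p^0$ with $d(p^0)$ in the interior of $\mathcal D_0$. Put
$$h=(\eta\sqrt n)^{-1/(m+1)}.$$
Then $h\to0$ because $\gamma>0$. Also $(hq)^{m+1}=kq^{m+2}/\sqrt n\to\infty$ because $\alpha\ge1/2$.

Choose $\omega>0$ with $e^T\omega=1/4$ and $\omega_1>\omega_2$. Let $\omega'$ be obtained by exchanging these two entries, and put $\chi=1/(m!\prod_i\omega_i)$. Define
$$d_n=\mathbb E[a\mathbf 1\{Y>0\}]-2\chi\eta h^me.$$
Then $d_n\to d(p^0)$. We prove the lower bound for every $d$ with $|d-d_n|\le1/n$. For such $d$,
$$W=\xi+2\chi e/h+O(n^{-1/2}).$$

*Step 2: the limiting dual problem.* Use the affine coordinates $u=\zeta+hse/(2m)$, where $s\in\mathbb R$ and $e^T\zeta=1/4$. Let $\Omega$ be the region where $s>0$ and $\zeta>0$. With $y_j=(2e-a_j)/h\ge0$, we have
$$a_j^Tu=\tfrac12+h(s-y_j^Tu).$$
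On a compact subset of $\Omega$ and for large $n$, this lies in $(0,3/2)$. Hence only orders with $Y_j=1/2$ contribute to the last term of (6). That term equals
$$\int(s-y^Tu)^+\Lambda(dy),\qquad\Lambda=\frac h{\sqrt n}\sum_{j:Y_j=1/2}\delta_{y_j}.$$

A fixed box $V\subset\mathbb R^m_+$ contains $(1+o(1))\operatorname{vol}(V)(hq)^m$ possible values of $y$. Since $\ell/k$ is reduced, $U$ takes its $k$ values equally often on every $k\times\dots\times k$ block of the grid. Thus (4) gives
$$\mathbb P(Y=\tfrac12,\ y\in V)=(1+o(1))\,\eta h^m\operatorname{vol}(V).\tag{8}$$
It follows that $\mathbb E\Lambda(V)\to\operatorname{vol}(V)$ and $\operatorname{Var}\Lambda(V)=O(h/\sqrt n)$.

For $(s,\zeta)$ in a compact subset of $\Omega$, the integrands are uniformly Lipschitz and have a common bounded support in $\mathbb R^m_+$. Approximating them by step functions gives, uniformly on that subset,
$$\Psi(u)+\frac\chi{2h}=G(s,\zeta)-\chi s-\xi^T\zeta+o_P(1),\tag{9}$$
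where
$$G(s,\zeta)=\int_{\mathbb R^m_+}(s-y^T\zeta)^+dy=\frac{s^{m+1}}{(m+1)!\prod_i\zeta_i}.$$
Distinct points of $\Omega$ define distinct simplices $\{y\ge0:y^T\zeta<s\}$. Their affine functions $s-y^T\zeta$ therefore have opposite signs on a set of positive measure. Hence $G$ is strictly convex on $\Omega$.

*Step 3: two futures.* Let $\xi_0=\nabla_\zeta G(1,\omega)$. Since $\partial_sG(1,\omega)=\chi$, the point $(1,\omega)$ is the unique minimizer of $G-\chi s-\xi_0^T\zeta$ on $\Omega$. On the boundary of any small ball about this point, the function exceeds its minimum by a positive margin.

By (9) and convexity, if $\xi$ is close enough to $\xi_0$, all minimizers of $\Psi$ lie in that ball, except on an event of probability $o(1)$. The same argument applies to $\omega'$ and the second sequence. By (7), with probability at least $c$, the two offline prices have coordinates in prescribed neighborhoods of $(1,\omega)$ and $(1,\omega')$.

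Choose $t\in(1/\omega_1,1/\omega_2)$. There are $\kappa>0$ and a small box $V\subset\mathbb R_+^m$ near $te_1$ on which $y^T\omega>1+2\kappa$ and $y^T\omega'<1-2\kappa$. For sufficiently small neighborhoods, every order with $Y_j=1/2$ and $y_j\in V$ satisfies
$$\Delta_j(\hat p)\ge\kappa\eta h,\qquad\Delta_j(\hat p')\le-\kappa\eta h.$$
By (8) and Chebyshev's inequality, with probability tending to one there are at least $c\sqrt n/h$ such orders among the first $n_1$. Lemma 1 gives regret at least $c\eta\sqrt n\ge c'n^\gamma$. This proves (a).

For (b), let $O_i$ be the interior of the set of $d\in\mathcal D$ such that $\operatorname{Reg}(n,2,d)\ge n^\gamma/\log n$ for some even $n\ge i$. We proved (a) on a neighborhood of $d_n$, so $O_i$ is dense. By Baire's theorem, $\bigcap_iO_i$ is a dense $G_\delta$ set. Proposition 1 supplies the matching upper bound. ∎

### 4.3 Proof of Proposition 1

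Let $F_q(p)=\mathbb E\Delta(p)^+$ for the grid instance, and let $\lambda$ be the least eigenvalue of $M$. The next lemma, proved in the appendix, converts an approximation of $F$ into regret bounds.

**Lemma 2.** *Let $d$ range over a compact subset of $\mathcal D$, and let $\delta=\delta_n\to0$. Suppose that, for some number $b_q$,*
$$|F_q(p)-F(p)-b_q|\le\frac\lambda4|p-p^*|^2+\delta^2\quad\text{for all }p\in\mathcal P.\tag{10}$$
*Then, for large $n$,*
$$c\log K-C(1+\delta\sqrt n)\le\operatorname{Reg}(n,K,d)\le C(\log K+\delta\sqrt n),$$
*and Algorithm 1 attains the upper bound.*

For $x\in[0,1]$, the function $\mathbb E(r-x)^+$ agrees with the tangent to $(1-x)^2/2$ at the nearest multiple of $1/q$. Therefore, for $p\in\mathcal P$,
$$F_q(p)=\frac12\mathbb E(1-a^Tp)^2-\frac1{2q^2}\mathbb E\|qa^Tp\|^2.\tag{11}$$
The first term is $F(p)+O(q^{-2})$, by the midpoint rule for uniform $w$ and by (3) for smooth $w$. Thus (10) holds with $\delta=C/q$, and Proposition 1 follows. ∎

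### 4.4 Proof of Theorem 2

We prove a version that also applies to prices close to rational ones. Let $w$ be smooth, and fix $d$ and $\epsilon>0$. A sequence of pairs $(n,p^0)$, with $n\to\infty$ and $p^0=\ell/k$ reduced, is **resonant** if
$$q/k\ge n^\epsilon,\qquad\eta\sqrt n\ge n^\epsilon,\qquad|p^*-p^0|\le n^{-1/2-\epsilon}.\tag{12}$$

A *rule at price $p$* is a function $\phi(r,a)\in[0,1]$ that equals one when $\Delta(p)>0$ and zero when $\Delta(p)<0$. Let $\mathcal Z(p)$ be the set of vectors $\mathbb E[a\phi]$ over these rules. The next two lemmas are proved in the appendix.

**Lemma 3.** *There is $C_0=C_0(m)$ with the following property. For any order distribution on $[0,1]\times[1,2]^m$, suppose that $p\ge0$ and that $\mathcal Z(p)$ contains the closed ball of radius $C_0K\sqrt{(\log n)/n}$ about $d$. Then the optimal regret is at most $m+1$.*

**Lemma 4.** *Along a resonant sequence, for smooth $\psi$, $N>m$ and $t$ as in (4),*
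$$\Big|\mathbb E[\psi(a)\mathbf 1\{Y=t\}]-\eta\int\psi w\Big|\le C_N|\psi|_N(k/q)^N.$$
*Moreover, $\phi_0=\mathbf 1\{Y>0\}+\frac12\mathbf 1\{Y=0\}$ satisfies $\mathbb E[a\phi_0]=d+o(n^{-1/2})$.*

They lead to the following dichotomy.

**Lemma 5.** *The following hold for large $n$ along a resonant sequence.*

*(a) If $p^0$ is odd, then for each fixed $\epsilon'>0$ we have $\operatorname{Reg}(n,K,d)\ge c\eta n^{1/2-\epsilon'}$ for every $K\ge2$.*

*(b) If $p^0$ is even, then $\operatorname{Reg}(n,K,d)\le m+1$ for $K\le c\eta\sqrt{n/\log n}$.*

*Proof of (a).* We may assume $\epsilon'<\epsilon/2$. Put $h=n^{-\epsilon'}$.

*Step 1: the edge of the gap is thin.* Define the norm $|u|_w=\max_{a\in\operatorname{supp}w}|a^Tu|$. For $1/4\le|u|_w\le1$, set
$$T_u(t)=\int_{v^Tu>t}\big(w(v)+w(-v)\big)dv,\qquad Q_u(t)=\mathbb P\big(|Y|=\tfrac12,\ v^Tu\ge t\big).$$
Each derivative of $T_u$ is bounded uniformly in $u$ and $t$. Hence its $N$th finite difference with step $3h$ is $O(h^N)$. Since $T_u$ is nonnegative and nonincreasing, this implies
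$$T_u(t)\le2^NT_u(t+3h)+C_Nh^N.$$

Next apply Lemma 4 to smooth cutoffs of width $h$ lying above and below the indicator of a halfspace. Their $C^N$ norms are $O(h^{-N})$, and $k/(qh)\le n^{-\epsilon/2}$. Taking $N$ large but fixed gives
$$\eta T_u(t+h)-Cn^{-2}\le Q_u(t)\le\eta T_u(t-h)+Cn^{-2}.\tag{13}$$
Combining the last two displays, with $N\epsilon'\ge2$,
$$Q_u(\tfrac12)\le CQ_u(\tfrac12+h)+Cn^{-2}.\tag{14}$$
Finally, $\mathbb P(|Y|=\frac12)\le2/q\to0$. So (2) gives, for $J\in\{n_1,n\}$,
$$\sup_{u,t}\big|\#\{j\le J:|Y_j|=\tfrac12,\ v_j^Tu\ge t\}-JQ_u(t)\big|=o_P(\sqrt n).\tag{15}$$

*Step 2: locating the offline prices.* Let $u_0$ maximize the Euclidean norm on $\{|u|_w\le1/2\}$. On this set the sum in (6) vanishes. Fix a small $\kappa>0$. Lemma 4 gives $W=\xi+o(1)$, so by (7) the event
$$|W-u_0|\le\kappa,\qquad|W'+u_0|\le\kappa$$
has probability at least $c$. We work on this event and discard further events of probability $o(1)$.

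On the surface $|u|_w=\frac12+\kappa$, the continuous function $u\mapsto T_u(\frac12+\frac\kappa2)$ is positive, so it has a positive minimum. By (13) and (15), the last term of (6) is at least $c\eta\sqrt n$ there. This tends to infinity. Thus $\Psi>0=\Psi(0)$ on the surface, and every minimizer $\hat u$ lies inside it. In particular, $|\hat u|\le(1+2\kappa)|u_0|$.

Also $-W^T\hat u\le\Psi(\hat u)\le\Psi(u_0)=-W^Tu_0$. It follows that $u_0^T\hat u\ge|u_0|^2-C\kappa$, and hence $|\hat u-u_0|^2\le C\kappa$, with $C$ independent of $\kappa$. The same argument applies to the second sequence. We may therefore fix $\kappa\le|u_0|/2$ so that
$$|\hat u-u_0|_w\le\tfrac14,\qquad|\hat u'+u_0|_w\le\tfrac14.$$

*Step 3: counting disagreements.* The optimality condition for (6) expresses $\sqrt nW$ as a combination, with coefficients in $[0,1]$, of those $v_j$ for which $v_j^T\hat u\ge|Y_j|$. Since $|W|\ge|u_0|/2$, there are at least $c\sqrt n$ such orders. They all have $|Y_j|=\frac12$, because $|\hat u|_w\le3/4$.

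By (15), $Q_{\hat u}(\frac12)\ge cn^{-1/2}$. By (14), $Q_{\hat u}(\frac12+h)\ge c'n^{-1/2}$. Using (15) again, at least $c''\sqrt n$ of the first $n_1$ orders satisfy $|Y_j|=\frac12$ and $v_j^T\hat u\ge\frac12+h$.

For these orders $v_j^T\hat u'<0$, since $|\hat u+\hat u'|_w\le\frac12$. By (5), their two net values have opposite signs and absolute values at least $\eta h$. Lemma 1 proves (a).

*Proof of (b).* For $|z|\le1/(4\sqrt m)$, the function $\phi_0+a^Tz\,\mathbf 1\{Y=0\}$ is a rule at $p^0$. Lemma 4 gives $\mathbb E[aa^T\mathbf 1\{Y=0\}]=\eta(M+o(1))$ and $\mathbb E[a\phi_0]=d+o(\eta)$. Hence $\mathcal Z(p^0)$ contains a ball of radius $c\eta$ about $d$. Apply Lemma 3. ∎

If $p^*$ is rational and $0<\alpha<(m+1)/2$, then $p^0=p^*$ satisfies (12) for some $\epsilon>0$ and all large $n$. Lemma 5 and Proposition 1 give Theorem 2. ∎

### 4.5 Proof of Theorem 3

Put $\beta=2\alpha/(m+1)$, so that $q=\Theta(n^{\beta/2})$. The condition $\alpha>\alpha^*$ becomes $\beta>1-1/\mu$.

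**Part (a).** Proposition 1 covers $\beta\ge1$. Otherwise choose $\nu$ with $\mu<\nu<1/(1-\beta)$. There is $c_0>0$ such that $\|kp^*\|\ge c_0k^{1-\nu}$ for all $k\ge1$. Insert the Fourier series
$$\|x\|^2=\frac1{12}+\sum_{k\ge1}\frac{(-1)^k}{\pi^2k^2}\cos(2\pi kx)$$
into (11). By (3), for any fixed $N>m$,
$$\Big|F_q(p)-F(p)+\frac1{24q^2}\Big|\le\frac Cn+\frac C{q^2}\sum_{k\ge1}\frac{\min\{1,(q\|kp\|)^{-N}\}}{k^2}.\tag{16}$$

Fix $p\in\mathcal P$ and put
$$t=|p-p^*|,\qquad H=\min\big\{(c_0/2t)^{1/\nu},\ q^{1/\beta-1}\big\},\qquad\epsilon=1-(\nu-1)(1/\beta-1)>0.$$
For $1\le k\le H$,
$$\|kp\|\ge c_0k^{1-\nu}-kt\ge\tfrac12c_0k^{1-\nu}\ge\tfrac12c_0q^{\epsilon-1}.$$
Call an integer $k\ge0$ exceptional if $\|kp\|<\frac14c_0q^{\epsilon-1}$. Zero is exceptional, and by the triangle inequality any two exceptional integers differ by more than $H$. The positive exceptional integers therefore contribute at most $2H^{-2}$ to the sum in (16). The others contribute $O(q^{-\epsilon N})$, which is $O(1/n)$ for large $N$.

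Thus the left side of (16) is at most
$$\frac C{q^2H^2}+\frac Cn\le Cq^{-2}t^{2/\nu}+\frac Cn\le\frac\lambda4t^2+Cq^{-2\nu/(\nu-1)}+\frac Cn,$$
where the last step is Young's inequality. Since $\nu/(\nu-1)>1/\beta$, condition (10) holds with $\delta=Cn^{-1/2}$. Lemma 2 proves (a).

**Part (b).** Theorem 2 covers rational $p^*$. Otherwise, since $1/\mu<\beta<1-1/\mu$, we can choose $\nu<\nu'<\mu$ with $1/\nu<\beta<1-1/\nu$. There are infinitely many reduced $\ell/k$ with $|p^*-\ell/k|\le k^{-\nu'}$. For each, let $n$ be a power of two in $[k^{2\nu},2k^{2\nu}]$. Then
$$q/k=\Theta(k^{\beta\nu-1}),\qquad\eta\sqrt n=\Theta(k^{(1-\beta)\nu-1}),\qquad\sqrt n\,|p^*-\ell/k|=O(k^{\nu-\nu'}).$$
After finitely many terms, this sequence is resonant for some $\epsilon>0$.

If infinitely many terms are odd, Lemma 5(a) makes the two-batch regret unbounded. If infinitely many are even, Lemma 5(b) gives bounded regret along powers of two $K\to\infty$. Either outcome contradicts the logarithmic law.

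**Part (c).** Restrict $d$ to a compact subset of $\mathcal D$. Increase the reward of each type by less than $1/n$, keeping rewards below one, so that no price ties more than $m$ types. A generic perturbation does this, and it changes the regret by at most one.

By (11), for large $n$ the convex function $d^Tp+\mathbb E\Delta(p)^+$ has a global minimizer $p>0$ near $p^*$. Its optimality condition is $d\in\mathcal Z(p)$.

Each set $\mathcal Z(p)$ is a translate of a sum of at most $m$ segments, one for each tied type, and each segment has length $O(1/S)$. There are finitely many distinct such sets. One of positive volume is a parallelepiped whose $m$ tied types determine $p$, so there are at most $S^m$ of these. In each, the points within distance $t$ of the boundary have volume at most $CtS^{1-m}$. Hence, for $d$ outside a set of volume $CtS$, the ball of radius $t$ about $d$ lies in some $\mathcal Z(p)$ with $p>0$.

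Take $\epsilon=(1/2-\alpha)/3$ and $t=n^{-\alpha-\epsilon}$. Lemma 3 gives regret at most $m+2$ for all $K\le n^\epsilon$, outside a set of volume $O(n^{-\epsilon})$. These volumes are summable over powers of two. The Borel–Cantelli lemma completes the proof. ∎

## 5 Examples and Discussions

Take one resource, any smooth size density and $\alpha=2/3$. The support then grows faster than the multisecretary result requires. For the budget $d=\bar a-Mp^*$, Theorems 2 and 3 give the following regrets for large $n$.

| Dual price $p^*$ | Continuous instance | Grid instance |
|---|---|---|
| $1/4$ | logarithmic in $K$ | $n^{1/6+o(1)}$ for every $K\ge2$ |
| $1/3$ | logarithmic in $K$ | at most $2$ for $K\le cn^{1/6}/\sqrt{\log n}$ |
| $\sqrt2-1$ | logarithmic in $K$ | logarithmic in $K$ |

All three behaviors occur in every interval of budgets, since odd rationals, even rationals and quadratic irrationals are each dense. The classical continued fraction construction produces numbers with any irrationality exponent in $[2,\infty]$. Together with Theorem 3, this shows that every threshold in $[1/2,1]$ occurs.

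The lower bound in Theorem 2 uses the fact that a smooth density is small near the edge of its support. Theorem 1 needs no such feature, since all its types are equally likely. Both lower bounds include $K=n$, so they also apply to OLP without batching.

## 6 Conclusion

The number of order types does not by itself determine whether continuous support is a valid surrogate. On the uniform grid with several resources, a guarantee for all budgets requires order $n^{(m+1)/2}$ types, and we found the exact order of the worst regret between that size and $\sqrt n$. For smooth densities, the exponent $1/2$ is correct at almost every budget, while very good rational approximations to the dual price raise it.

Some cases remain open. We have not treated the endpoint $\alpha=\alpha^*$ when $\mu<\infty$. For an individual price with $\mu\le2$, we proved that $\alpha>\alpha^*$ suffices, but our converse holds only almost everywhere. It would also be useful to determine the fixed-budget threshold for the uniform density.

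## Appendix A: Proofs

### A.1 Proof of Lemma 2

Perturb the rewards as in Algorithm 1, and let $F_q$ now refer to the perturbed rewards. This changes the offline value and the reward of any decision vector by at most one. Condition (10) remains valid after replacing $\delta$ by $\delta+n^{-1/2}$. Almost surely, no price ties more than $m$ orders.

Put $g(p)=d^Tp+F_q(p)$ and $A(p)=\mathbb E[a\mathbf 1\{\Delta(p)>0\}]$. The function $g$ is convex and differentiable, with gradient $d-A(p)$. For a positive budget, all optimal sample prices lie in $\mathcal Q=\{p\ge0:e^Tp\le2\}$.

**Dual estimates.** By (10), for $p\in\mathcal P$,
$$\frac\lambda4|p-p^*|^2-2\delta^2\le g(p)-g(p^*)\le C|p-p^*|^2+2\delta^2.$$
Thus $g$ has a global minimizer $\bar p$ within $C\delta$ of $p^*$, and $A(\bar p)=d$. Fix $\rho>0$ such that the ball of radius $\rho$ about $\bar p$ lies in $\mathcal P$ for large $n$.

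Write $t=|p-\bar p|$. On this ball, $g(p)-g(\bar p)$ is nonnegative and lies between $ct^2-C\delta^2$ and $C(t^2+\delta^2)$. Convexity along rays from $\bar p$ then gives
$$g(p)-g(\bar p)\ge ct(t-C\delta)\ \text{ on }\mathcal Q,\qquad g(p)-g(\bar p)\le Ct(t+\delta)\ \text{ for }t\le\rho.\tag{17}$$
Since $g(p)-g(\bar p)\le t|A(p)-d|$, we also have $t\le C(|A(p)-d|+\delta)$ on $\mathcal Q$. Writing $\Delta(\bar p)=\Delta(p)+a^T(p-\bar p)$, we obtain
$$\mathbb E\big[\Delta(\bar p)^+-\Delta(\bar p)\mathbf 1\{\Delta(p)>0\}\big]\le(p-\bar p)^T(d-A(p))\le C|A(p)-d|\big(|A(p)-d|+\delta\big).\tag{18}$$

For $N$ orders and a positive budget $d+z$, let $\hat p$ minimize $\hat g(p)=(d+z)^Tp+N^{-1}\sum_j\Delta_j(p)^+$ over $p\ge0$. Put
$$Z_N=\sup_p\Big|\frac1N\sum_ja_j\mathbf 1\{\Delta_j(p)>0\}-A(p)\Big|.$$
By (2), $\mathbb EZ_N^2\le C/N$. The function $\hat g-g$ is Lipschitz with constant $s=|z|+Z_N$, so (17) implies
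$$|\hat p-\bar p|\le C(s+\delta),\qquad\hat g(\bar p)-\hat g(\hat p)\le Cs(s+\delta).\tag{19}$$

Fix a positive $\kappa<\min_id_i$ so small that, for large $n$, $s\le2\kappa$ forces $\hat p>0$. In that case all resource constraints bind and at most $m$ orders are tied. Hence
$$|A(\hat p)-d-z|\le C(Z_N+1/N)\quad\text{whenever }|z|\le\kappa.\tag{20}$$
For $Z_N>\kappa$, this inequality holds simply because its left side is bounded.

**Upper bound.** Let $\bar A_i$ be the average of $a_j\mathbf 1\{\Delta_j(p_i)>0\}$ over batch $i<K$. Set $z_0=0$ and
$$z_i=z_{i-1}+\frac{d+z_{i-1}-A(p_i)}{K-i}+\frac{A(p_i)-\bar A_i}{K-i}.$$
Let $\tau$ be the first $i<K$ with $|z_i|>\kappa$, or $K$ if there is none. For $i<\tau$, the vector $(K-i)B(d+z_i)$ is positive. By induction, no order has been refused for lack of resource by the end of batch $i$, and this vector is the remaining resource.

On $\{\tau\ge i\}$, the first numerator in the recursion has $L^2$ norm at most $C/\sqrt{iB}$, by (20). The second is a martingale difference with $L^2$ norm at most $C/\sqrt B$. Therefore, for $i<K$,
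$$\big(\mathbb E|z_{i\wedge\tau}|^2\big)^{1/2}\le\frac C{\sqrt B}\Bigg[\sum_{l\le i}\frac1{(K-l)\sqrt l}+\Big(\sum_{l\le i}\frac1{(K-l)^2}\Big)^{1/2}\Bigg]\le\frac C{\sqrt{B(K-i)}}.\tag{21}$$
The last step uses $\sum_{l<K}(l(K-l))^{-1/2}\le C$. Chebyshev's inequality now gives $B\,\mathbb E[K-\tau]=B\sum_{i<K}\mathbb P(\tau\le i)\le C\log K$.

Apply (1) at $\bar p$, and split its right side into three parts.

First, (20) and (21) give
$$\mathbb E\big[|A(p_i)-d|^2\mathbf 1\{\tau\ge i\}\big]\le\frac CB\Big(\frac1i+\frac1{K-i+1}\Big).$$
Both $p_i$ and $\{\tau\ge i\}$ are determined before batch $i$. By (18), the batches $i<\tau$ thus contribute at most $C(\log K+\delta\sqrt n)$ in expectation.

Second, if $\tau<K$, the remaining batches and the unused resource contribute at most $CB(K-\tau+1)\le2CB(K-\tau)$. This has expectation at most $C\log K$.

Third, if $\tau=K$, the last batch and the unused resource contribute at most $B(\hat g(\bar p)-\hat g(\hat p))+2m$, where $\hat g$ uses that batch and $z=z_{K-1}$. By (19) and (21), this has expectation at most $C(1+\delta\sqrt B)$. Adding the three parts proves the upper bound.

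**Lower bound.** Taking $N=n$ and $z=0$ in (19) gives
$$\mathbb ER_n^*\ge ng(\bar p)-C(1+\delta\sqrt n).\tag{22}$$
Let $L=\lfloor\log_2K\rfloor$. Divide the last $2^L-1$ batches into consecutive blocks $J_1,\dots,J_L$ with $N_l=2^{L-l}B$ orders. Let $J_0$ contain the earlier orders.

Put $X_j=a_{j1}\mathbf 1\{\Delta_j(\bar p)>0\}-d_1$. This variable has mean zero and $|X_j|\le2$. It equals $-d_1$ with probability at least $c$, so its variance $\sigma^2$ is at least $c'$.

Fix a constant $\rho_1\le\min\{\rho/2,\sigma^2/256\}$ and a small constant $\theta\le\rho_1/4$. Define $P_0=\bar p$ and
$$P_l=P_{l-1}+\frac{\theta I_l}{N_l}\Big(\sum_{j\in J_l}X_j\Big)e_1,\qquad I_l=\mathbf 1\{|P_{l-1}-\bar p|\le\rho_1\}.$$
This martingale stays within $2\rho_1$ of $\bar p$, so it is positive. Also $\mathbb E|P_l-\bar p|^2\le8\theta^2/N_l$ for $l\ge1$, which gives $\mathbb P(I_l=1)\ge1/2$.

For any policy, feasibility gives $\sum_jr_jx_j\le nd^TP_L+\sum_j\Delta_j(P_L)x_j$. Decisions in $J_l$ are made by the end of that block. The martingale property therefore yields
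$$\mathbb E\sum_jr_jx_j\le nd^T\bar p+\sum_{l=0}^L\sum_{j\in J_l}\mathbb E\Delta_j(P_l)^+.\tag{23}$$

For $j\in J_l$ with $l\ge1$, let $P_l^j$ be $P_l$ with $X_j$ replaced by zero. It is independent of order $j$, has mean $\bar p$, and satisfies the same distance and second-moment bounds as $P_l$. Convexity gives
$$\mathbb E\Delta_j(P_l)^+\le\mathbb EF_q(P_l^j)-\frac\theta{N_l}\mathbb E\big[I_lX_ja_{j1}\mathbf 1\{\Delta_j(P_l)>0\}\big].$$
By (17), the first term is at most $F_q(\bar p)+C\theta^2/N_l+C\theta\delta/\sqrt{N_l}$.

In the second term, replacing $P_l$ by $\bar p$ changes the indicator only if $|\Delta_j(\bar p)|\le4\rho_1$. This event has probability at most $8\rho_1+1/q$. For large $n$, the last expectation is therefore at least $\sigma^2/2-32\rho_1-4/q\ge\sigma^2/4$. Substituting in (23),
$$\mathbb E\sum_jr_jx_j\le ng(\bar p)-L\big(\theta\sigma^2/4-C\theta^2\big)+C\delta\sqrt n.$$
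Choose $\theta$ small enough and subtract this from (22). ∎

### A.2 Proof of Lemma 3

Let $t=C_0K\sqrt{(\log n)/n}$. Choose rules $\phi$ and $\phi_i^\pm$ at price $p$ with mean consumptions $d$ and $d\pm te_i$. In the first $K-1$ batches, select each order with probability $\phi$ and accept it if it fits. In the last batch, round down a basic optimal LP solution.

Let $b$ be $nd$ minus the total size of the selected orders. By Hoeffding's inequality, with probability at least $1-1/n$, the vector $b$ is within $C\sqrt{n\log n}$ of $Bd$, and each of the $2m$ last-batch sums $\sum_ja_j\phi_i^\pm(r_j,a_j)$ is within $C\sqrt{n\log n}$ of $B(d\pm te_i)$.

Comparing support functions, the convex hull of these sums contains the ball about $Bd$ of radius $Bt/\sqrt m-C\sqrt{n\log n}$. Since $Bt=C_0\sqrt{n\log n}$, it contains $b$ when $C_0$ is large. In particular $b\ge0$, so every selected order was accepted.

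A mixture of the rules $\phi_i^\pm$ then gives a fractional allocation of the last batch that consumes exactly $b$. For the resulting allocation of all $n$ orders, the right side of (1) vanishes, so it is offline optimal. The last-batch LP does at least as well, and rounding loses at most $m$. The exceptional event adds at most one to the regret. ∎

### A.3 Proof of Lemma 4

For $u\in\mathcal U$,
$$\mathbf 1\{U=u\}=\frac1k\sum_{j=0}^{k-1}\exp\big(2\pi ij(qa^Tp^0-u)\big).$$
Since $p^0$ is reduced, $\|jp^0\|\ge1/k$ for $0<j<k$. Hence (3) gives
$$\Big|\mathbb E[\psi(a)\mathbf 1\{U=u\}]-\frac1k\int\psi w\Big|\le C_N|\psi|_N(k/q)^N.\tag{24}$$
Together with (4), this proves the first claim.

Let $s$ be the odd, one-periodic function with $s(x)=x$ for $|x|<1/2$ and $s(1/2)=0$. Counting the grid rewards above and at $a^Tp^0$ gives
$$\mathbb E[\phi_0\mid a]=1-a^Tp^0+s(U)/q.$$
The symmetry of $\mathcal U$ implies $\sum_{u\in\mathcal U}s(u)=0$. By (3) and (24), $\mathbb E[a\phi_0]=d(p^0)+O((k/q)^N)$. Finally, $d(p^0)-d=M(p^*-p^0)$. The second claim follows from (12) by taking $N$ large. ∎
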